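# Gauss–Newton Converges Globally for Underparameterized Bottleneck Networks, with No Dependence on Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Gauss–Newton method can learn features in the underparameterized regime, with guarantees in which no condition number appears. The networks consist of a linear layer of width $s$ and a polynomial head of degree $k$. The inputs are Gaussian in $\mathbb R^d$, and the target is an arbitrary member of the class. Each iteration refits the head and takes a full, undamped Gauss–Newton step, using fresh batches with randomly perturbed targets. From every initialization, the method reaches relative error $\varepsilon$ on noiseless data in $O(\log(d/\varepsilon))$ iterations, with constants that depend only on $s$ and $k$. For the square loss, batches of size $d^{k-1}\,\mathrm{polylog}(d/\varepsilon)$ suffice, and the exponent is sharp. If the head also predicts a bounded number of moments of the standardized residual, then $d\,\mathrm{polylog}(d/\varepsilon)$ samples suffice. This removes the non-degeneracy assumption from the known guarantees for learning low-rank polynomials at such sample sizes. The bounds extend to noisy labels.

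## 1 Introduction

Gradient descent slows down when the Jacobian of a network is ill-conditioned, and the Gauss–Newton (GN) method is the classical remedy. Cayci (2024) explained its effect geometrically. For underparameterized networks, the GN flow is a Riemannian gradient flow on the manifold of predictors, and its rate does not involve the Gram matrix of the Jacobian.

The smallest eigenvalue of that matrix, of order $\lambda_0^2$, still governs the hypotheses of this result. The parameters stay in a ball of radius $O(\lambda_0^2)$, the output is scaled by $\Omega(\lambda_0^{-2})$, and the limit is optimal only within the ball. The features therefore hardly move. One would like to know whether GN is insensitive to conditioning over the whole course of training, from an arbitrary start to the best predictor in the entire class. Jiang et al. (2026) describe convergence in this rich regime as largely open.

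### 1.1 Main Contributions

We answer the question for a standard model of feature learning: networks $x\mapsto\phi(W^\top x)$ with $W\in\mathbb R^{d\times s}$, a polynomial $\phi$ of degree $k$, and Gaussian inputs. They have $O(d)$ parameters, while the possible targets span a space of dimension of order $d^k$. No linearization represents all targets, so the first layer has to move.

• **Global convergence in the underparameterized regime.** Our main result is Theorem 9.

- *No condition number.* The last iterate converges geometrically from every initialization. The rate, the burn-in time and the batch size are uniform over all targets. The Gram matrix at the optimum may be arbitrarily ill-conditioned or singular. There is no step size, damping or output scaling.
- *Square loss.* Batches of size $d^{k-1}$ suffice, up to logarithmic factors, and this exponent cannot be lowered for the method (Proposition 11).
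- *Nearly linear sample size.* When GN also fits $60k^2s$ moments of the standardized residual, it learns every target from $d\,\mathrm{polylog}(d/\varepsilon)$ noiseless samples (Corollary 10). We know of no earlier polynomial-time algorithm of any kind with this guarantee.

• **A one-step inequality in place of geodesic convexity.** Theorem 6 bounds the quality of the next first layer from below, at every point of parameter space.

- *Cancellation of the Gram matrix.* The new first layer is essentially determined by the span of the derivatives of the head, and not by their sizes.
- *Uniform non-degeneracy.* An algebraic lemma shows that this span is informative even when the fitted head is mostly noise, whatever the scales in the target (Lemma 4).

Our setting is narrower than that of Cayci (2024), who allows arbitrary data and general smooth activations. We need Gaussian inputs, polynomial targets, fresh samples and a random perturbation of the regression targets. Arithmetic is exact, and the constants come from compactness arguments and are not explicit.

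### 1.2 Related Works

**Analysis of the Gauss–Newton method.** For overparameterized networks, convergence is known in the kernel regime (Zhang et al., 2019) and near an interpolating output layer (Arbel et al., 2023). Refitting the head before a GN step is variable projection (Golub and Pereyra, 1973; Kaufman, 1975), which Hokanson and Constantine (2018) apply to our model class. The MAVE method of Xia et al. (2002) is a nonparametric relative. For a simplified stochastic version of it, Pautrel and Portier (2026) prove convergence to a critical point. GN with residual weights taken from the current fit goes back to Wedderburn (1974).

**Learning functions of few directions.** The closest guarantee is due to Chen and Meka (2020, Theorem 1.3). They learn our class from $C_0(s,k,\alpha)\,d(\log d)^{O(k)}\log^2(1/\varepsilon)$ noiseless samples, provided every relevant direction carries a fraction $\alpha$ of the variance. We remove $\alpha$, at the price of larger powers of the logarithms. Damian et al. (2025) determine the optimal exponent of $d$ for every Gaussian multi-index model, with a model-dependent constant. The robust learner of Diakonikolas et al. (2025) has sample size polynomial in $1/\varepsilon$. For first-order methods, plateaus whose length is a power of $d$ are analyzed by Ben Arous et al. (2021), Abbe et al. (2023) and Bietti et al. (2023).

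**Ideas used in the proofs.** Gaussian integration by parts for an unknown link is classical (Li and Duan, 1989). The cancellation it produces here resembles the exactness of low-rank integrators (Lubich and Oseledets, 2014). Theorem 6 has the shape of the state evolution of approximate message passing (Troiani et al., 2025), although our method does not know the link. Lemma 7 adapts two ideas: large values of a polynomial force large inputs (Chen and Meka, 2020), and powers of the label lower the information exponent (Lee et al., 2024).

### 1.3 Notation

$\preceq$ is the Loewner order. For a random variable or a function of standard Gaussian variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. $\mathcal P_j$ is the space of polynomials of degree at most $j$ on $\mathbb R^s$, and $h_l$ is the $l$-th orthonormal Hermite polynomial.

For tuples $F=(F_1,\dots,F_s)$ and $F'$ of vector-valued functions, $\langle F,F'\rangle$ is the matrix $(\langle F_i,F_j'\rangle)_{ij}$, and $\|F\|^2=\operatorname{tr}\langle F,F\rangle$. Matrices act on the tuple index, and $\nabla g=(\partial_1g,\dots,\partial_sg)$.

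Constants $c,C>0$ depend only on $s$, $k$ and the number $q$ of moments. We use Gaussian hypercontractivity freely, together with
$$\operatorname{Var}p\le\|\nabla p\|^2\le \deg(p)\operatorname{Var}p\qquad\text{for every polynomial }p.\tag{1}$$

## 2 Problem Setting and the Gauss–Newton Iteration

### 2.1 Supervised Learning Setting

**Bottleneck networks.** Fix $s\ge1$, $k\ge2$ and $d\ge2s$. The predictors are $x\mapsto\phi(W^\top x)$, where $\phi\in\mathcal P_k$ and $W\in\mathbb R^{d\times s}$ has orthonormal columns. Equivalently, a linear layer of width $s$ feeds $\binom{s+k}{k}$ generic frozen units with biases and activation $t\mapsto t^k$, followed by a trained output layer.

**Assumption 1.** The samples are independent copies of $(x,y)$, where
$$x\sim\mathcal N(0,I_d),\qquad y=f^\star(x)+\sigma_0z,\qquad f^\star(x)=\phi^\star(\xi),\qquad \xi=W_\star^\top x.$$
Here $\phi^\star\in\mathcal P_k$, $W_\star^\top W_\star=I_s$, $\sigma_0\ge0$, and $z\sim\mathcal N(0,1)$ is independent of $x$.

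The link $\phi^\star$ may depend on fewer than $s$ directions. At the optimum, the Gram matrix for motions of the span of $W$ is $I_{d-s}\otimes A_\star$, where
$$A_\star=\mathbb E[\nabla\phi^\star(\xi)\nabla\phi^\star(\xi)^\top].$$
We assume nothing about its spectrum.

### 2.2 Gauss–Newton Iteration

Fix $q\ge1$ and let $K=kq$. Given $W=W_t$, write $u=W^\top x$ and draw three fresh batches of size $n\ge3$.

1. **Head.** On the first batch, fit $y$ by $\phi\in\mathcal P_k$ in least squares, and let $\hat\sigma^2$ be the mean squared residual. The current predictor is $f_t(x)=\phi(u)$. If $\hat\sigma=0$, stop and keep this predictor. Otherwise, give each sample of the other two batches the target
$$Y=(r,r^2,\dots,r^q)+\mathcal N(0,I_q),\qquad r=\frac{y-\phi(u)}{\hat\sigma},$$
with independent perturbations.

2. **Moments.** On the second batch, fit $Y$ by $\chi\in\mathcal P_K^q$ in least squares. Set $\chi_0=1$ and define $J=(J_1,\dots,J_s)$ by
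$$J_{j,a}=\partial_j\chi_a+a\,\chi_{a-1}\,\partial_j\phi/\hat\sigma,\qquad 1\le a\le q.$$

3. **Step.** On the third batch, solve
$$\min_{\psi\in\mathcal P_K^q,\ W^\top\Delta=0}\ \sum_{i=1}^n\Big|Y_i-\psi(u_i)-\sum_{j=1}^s(\Delta^\top x_i)_jJ_j(u_i)\Big|^2.\tag{GN}$$
Let $W_{t+1}$ be an orthonormal basis of the column span of $W+\Delta$.

Ties are broken arbitrarily. An iteration costs $O(nd^2)$ operations when $n\ge d$. We study the optimality gap $V_t=\|f_t-f^\star\|^2$.

To see that (GN) is a Gauss–Newton step, suppose that $y=\phi(W'^\top x)+\hat\sigma r'$, where $r'$ has conditional moments $\chi'_i(W'^\top x)$. The parameters $(W',\chi')$ then predict $r^a$ by
$$\sum_{i=0}^a\binom ai\Big(\frac{\phi(W'^\top x)-\phi(W^\top x)}{\hat\sigma}\Big)^{a-i}\chi'_i(W'^\top x).$$
Problem (GN) fits the linearization of this prediction at $(W,\chi)$. For $q=1$, it is the usual GN step for the square loss at the head $\phi+\hat\sigma\chi$: it projects the residual onto the tangent space of the manifold of predictors.

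## 3 Analysis of One Gauss–Newton Step

Fix $W$ and $\delta\in(0,1/2)$, and set $L=\log(n)/\delta\ge2$. We write $X\lesssim X'$ for $X\le L^CX'$, and $\tilde O(X')$ for a term of norm $\lesssim X'$. "With high probability" means outside an event whose probability is a sufficiently small constant multiple of $\delta$. Only boundedly many such events occur in one step.

We assume $n\ge L^Cd$. This exponent is chosen after the exponents hidden in $\lesssim$, so an error $\tilde O(\sqrt{d/n})$ is negligible against a quantity that is $\gtrsim1$.

### 3.1 The Information in the First Layer

The iteration depends on $W$ only through its span. We choose the basis so that $M=W_\star^\top W$ is symmetric and positive semidefinite, and put $N=(I-M^2)^{1/2}$. There is an orthogonal matrix $[W,Z,Z']$ with
$$W_\star=WM+ZN.\tag{2}$$
The vectors $u$, $\zeta=Z^\top x$ and $\eta=Z'^\top x$ are independent, and $\xi=Mu+N\zeta$. Let
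$$\bar\phi(u)=\mathbb E[y\mid u],\qquad \mathcal E(W)=\|f^\star-\bar\phi(u)\|^2,\qquad\sigma^2=\mathcal E(W)+\sigma_0^2.$$
If $\sigma=0$, the first fit is almost surely exact and the method stops with zero error. We therefore assume $\sigma>0$.

Weak directions of the target need not be identifiable, so we do not track an angle between subspaces. Since $\operatorname{Cov}(\xi\mid u)=N^2$, we measure progress by
$$\mathcal I(W)=\{S\succeq0:\ N^2\preceq(I+S)^{-1}\},\qquad D(S)=\operatorname{tr}\big(A_\star(I+S)^{-1}\big).$$

**Lemma 1.**

(a) $\mathcal I(W)$ is convex and contains $0$. If $0\preceq S'\preceq S$ and $S\in\mathcal I(W)$, then $S'\in\mathcal I(W)$.

(b) If $BB^\top\in\mathcal I(W)$, then some linear function of $u$ and of independent auxiliary Gaussian noise equals $B^\top\xi+g_0$, where $g_0$ is standard Gaussian and independent of $(\xi,z)$.

(c) If $S\in\mathcal I(W)$, then $\mathcal E(W)\le D(S)$.

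*Proof.* The defining inequality is equivalent to $N(I+S)N\preceq I$, that is, to $NSN\preceq M^2$. This gives (a).

In (b), it gives $NB=MU$ for some matrix $U$ with $\|U\|\le1$. The matrix $H=MB+NU$ satisfies $MH=B$ and $NH=U$. Given $\xi$, the law of $u$ is $\mathcal N(M\xi,N^2)$, so the law of $H^\top u$ is $\mathcal N(B^\top\xi,U^\top U)$. Add independent noise of covariance $I-U^\top U$.

For (c), applying (1) in $\zeta$ gives $\mathcal E(W)\le\operatorname{tr}(A_\star N^2)$. ∎

### 3.2 Cancellation of the Gram Matrix

Given the first batch, define $F_j\in\mathcal P_{K-1}^q$ by
$$F_{j,a}(u)=\frac{a\sqrt n}{\hat\sigma}\,\mathbb E\big[r^{a-1}\partial_j\phi^\star(\xi)\mid u\big].$$
The singular values of this tuple can be arbitrarily large or small. The next two lemmas show that the Jacobian is governed by $MF$ and the step by $NF$, so that (2) recombines them into the target subspace.

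Call a Gaussian vector *regular* if its mean is $\tilde O(1)$ and its covariance lies between $I/2$ and $2I$.

**Lemma 2 (The Jacobian).** With high probability over the first batch and the unperturbed second batch,
$$\|\phi-\bar\phi\|\lesssim\sigma/\sqrt n,\qquad\|r\|\le2,\qquad\|r-\mathbb E[r\mid u]\|\ge\tfrac12,\tag{3}$$
and $g=\sqrt n(\chi-\mathbb E[Y\mid u])$ is conditionally a regular Gaussian vector in $\mathcal P_K^q$. Moreover,
$$\sqrt n\,\mathbb E[\zeta Y\mid u]=NF,\qquad\|NF\|\le C\sqrt n.\tag{4}$$
If $\|g\|\lesssim1$, there is a tuple $F^\sharp$ in $\mathcal P_{2K}^q$ such that, for every matrix $R$,
$$\sqrt nJ=MF^\sharp+\nabla g+\tilde O(n^{-1/2}),\qquad\|R(F^\sharp-F)\|\lesssim n^{-1/2}\|RF\|.\tag{5}$$

**Lemma 3 (The step).** Suppose that (3) holds and that $J_1,\dots,J_s$ are linearly independent. Let $G=n\langle J,J\rangle$ and $\Psi=G^{-1/2}\sqrt nJ$. With high probability over the unperturbed third batch, these data determine a tuple $\tilde\Psi$ in $\mathcal P_{2K}^q$ with
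$$\langle\Psi,\tilde\Psi\rangle=I,\qquad\|\tilde\Psi-\Psi\|\lesssim\sqrt{d/n},\qquad\Delta G^{1/2}=Z\big(N\langle F,\tilde\Psi\rangle+\Xi\big)+Z'\Theta.$$
Conditionally on these data, $\Xi$ is a regular Gaussian $s\times s$ matrix, and $\Theta$ is Gaussian with mean $\tilde O(\sqrt d)$ and covariance between $I/2$ and $2I$.

It remains to show that the span $\Psi$ of the noisy Jacobian misses no direction of $F$. The next lemma is the reason that no condition number appears.

**Lemma 4 (Uniform non-degeneracy).** Let $F$ be any $s$-tuple in $\mathcal P_{K-1}^q$, and let $0\preceq M\preceq I$. Put
$$R_1=(I+\langle F,F\rangle)^{-1/2},\qquad R_2=(I+M\langle F,F\rangle M)^{-1/2}.$$
There is $g\in\mathcal P_K^q$ with $\|g\|\le1$ and
$$\big|\det\big\langle R_1(F+\nabla g),\,R_2(MF+\nabla g)\big\rangle\big|\ge c.$$

Lemmas 2–4 are proved in Appendix A. The perturbation of the targets is used through the following fact.

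**Lemma 5.** Let $P$ be a polynomial of degree at most $C$ on a Euclidean space of dimension at most $C$. Let $X$ be a regular Gaussian vector and $\|x_0\|\lesssim1$. With high probability, $|X|\lesssim1$ and $|P(X)|\gtrsim|P(x_0)|$.

*Proof.* The first claim follows from Markov's inequality. After standardizing $X$, equivalence of norms on polynomials gives $|P(x_0)|\lesssim\|P(X)\|$. By Carbery and Wright (2001), a nonzero polynomial of degree at most $j$ in a Gaussian vector of any dimension satisfies $\mathbb P(|P|\le t\|P\|)\le C_0jt^{1/j}$, with an absolute constant $C_0$. ∎

A *test* is a polynomial $\pi(y,u)$ of degree at most $q$ in $y$ and at most $3K$ in $u$. Its *signal* is
$$\mu_\pi=\mathbb E[\partial_y\pi(y,u)\,\nabla\phi^\star(\xi)]\in\mathbb R^s.$$
One GN step captures the signals of all tests at once, without constructing any of them.

**Theorem 6 (One-step inequality).** Let $n\ge L^Cd$, and let $W_+$ be the iterate that follows $W$. With probability at least $1-\delta$,
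$$\frac{I+n\,\mu_\pi\mu_\pi^\top}{L^Cd}\in\mathcal I(W_+)\qquad\text{for every test with }\|\pi\|\le1,\tag{6}$$
and the predictor fitted at $W$ has optimality gap at most $2\mathcal E(W)+L^C\sigma_0^2/n$.

*Proof.* The gap equals $\mathcal E(W)+\|\phi-\bar\phi\|^2$, so the last claim follows from (3).

*Step 1: the span of the Jacobian.* The tuples $R_1F$ and $R_2MF$ have norm at most $\sqrt s$, and $\|R_1\|,\|R_2\|\le1$. By Lemmas 2, 4 and 5, with high probability $\|g\|\lesssim1$ and the determinant in Lemma 4, evaluated at this $g$, has absolute value $\gtrsim1$. By (5),
$$R_2\sqrt nJ=R_2(MF+\nabla g)+\tilde O(n^{-1/2}).$$
Hence $|\det\langle R_1(F+\nabla g),R_2\sqrt nJ\rangle|\gtrsim1$. In particular, the $J_j$ are linearly independent. Since $R_2\sqrt nJ=R_2G^{1/2}\Psi$ has norm $\lesssim1$ and $\Psi$ is orthonormal, $|\det(R_2G^{1/2})|\lesssim1$. Therefore
$$|\det\langle R_1(F+\nabla g),\Psi\rangle|\gtrsim1.\tag{7}$$

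*Step 2: the new subspace.* The columns of $\widehat W=(W+\Delta)G^{1/2}$ span $W_+$. By (4) and (5), the matrix $\Xi'=\Xi-N\langle F^\sharp-F,\tilde\Psi\rangle$ is again regular. Substitute (5) into $G^{1/2}=\langle\sqrt nJ,\tilde\Psi\rangle$, and use Lemma 3 and (2). This gives
$$\widehat W=W_\star\langle F^\sharp,\tilde\Psi\rangle+W\langle\nabla g,\tilde\Psi\rangle+Z\Xi'+Z'\Theta+\tilde O(n^{-1/2}).\tag{8}$$
With high probability, all terms after the first are $\tilde O(\sqrt d)$. Thus $X=W_\star^\top\widehat W$ satisfies
$$\widehat W^\top\widehat W\preceq X^\top X+L^Cd\,I.\tag{9}$$

*Step 3: a lower bound on $X$.* Equations (5) and (8) give
$$R_1X=R_1\big(\langle F+M\nabla g,\Psi\rangle+N\Xi'\big)+\tilde O(\sqrt{d/n}).\tag{10}$$
The determinant of the main term is a polynomial in $\Xi'$. The point $\Xi_0=N(I+M)^{-1}\langle\nabla g,\Psi\rangle$ has norm $\lesssim1$ and satisfies $N\Xi_0=(I-M)\langle\nabla g,\Psi\rangle$. At this point the polynomial equals the determinant in (7).

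By Lemma 5, with high probability the main term in (10) has norm $\lesssim1$ and determinant $\gtrsim1$ in absolute value. The smallest singular value of $R_1X$ is therefore $\gtrsim1$, that is,
$$XX^\top\succeq L^{-C}(I+\langle F,F\rangle).$$
By (9),
$$\operatorname{Cov}(\xi\mid W_+^\top x)=I-X(\widehat W^\top\widehat W)^{-1}X^\top\preceq\Big(I+\frac{XX^\top}{L^Cd}\Big)^{-1}.$$
Enlarging $C$, we obtain $(I+\langle F,F\rangle)/(L^Cd)\in\mathcal I(W_+)$.

*Step 4: tests.* Substituting $y=\phi(u)+\hat\sigma r$, write $\pi=\sum_{a=0}^qw_a(u)r^a$ with $w_a\in\mathcal P_{4K}$. Then $\sqrt n(\mu_\pi)_j=\sum_{a\ge1}\langle F_{j,a},w_a\rangle$, so
$$n\mu_\pi\mu_\pi^\top\preceq\Big(\sum_a\|w_a\|^2\Big)\langle F,F\rangle.$$
It suffices to show that $\sum_a\|w_a\|^2\le C\|\pi\|^2$.

The polynomials $r(u,\zeta,z)$ of degree at most $k$ that satisfy the last two inequalities in (3) form a compact set. For each of them and almost every $u$, the function $r(u,\cdot,\cdot)$ takes infinitely many values. Hence $\sum_aw_ar^a=0$ forces every $w_a=0$. Compactness gives the required uniform bound. ∎

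## 4 Global Convergence in the Underparameterized Regime

Set
$$\ell=\begin{cases}2,&q\ge60k^2s,\\ k,&\text{otherwise.}\end{cases}$$

### 4.1 Directions of Progress

Let $\mathcal K$ be the set of polynomials $\rho(u,\zeta)$ of degree at most $k$ on $\mathbb R^s\times\mathbb R^s$ with $\|\rho\|=1$ and $\mathbb E[\rho\mid u]=0$. Every standardized noiseless residual lies in this compact set, however small it was before standardization. Define
$$\Lambda_{a,l}(\rho)=\max\big\{\mathbb E[w(u)\rho^ah_l(e^\top\zeta)]:\ w\in\mathcal P_K,\ \|w\|=1,\ |e|=1\big\}.$$

**Lemma 7.** Every $\rho\in\mathcal K$ satisfies $\Lambda_{a,l}(\rho)\ge c$ for some $1\le a\le q$ and $1\le l\le\ell$.

This yields a direction that accounts for a fixed fraction of the remaining error, and whose signal grows with the information already available about it.

**Lemma 8.** Let $S\succeq0$ and $D=D(S)>0$. There are $b\in\mathbb R^s$, $1\le a\le q$ and $1\le l\le\ell$ with the following properties.

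(a) $bb^\top\preceq I+S$ and $D(S+bb^\top)\le(1-c)D$.

(b) Let $\theta\in[0,1]$ and $S+\theta bb^\top\in\mathcal I(W)$. Then some test at $W$ satisfies $\|\pi\|\le1$ and, with the convention $0^0=1$,
$$\mu_\pi\mu_\pi^\top\succeq c\,\theta^{l-1}(1+\sigma_0^2/D)^{-a}\,bb^\top.$$

(c) If $A_\star$ has no eigenvalue in $(D/(8s),\,4kD)$, then $a=l=1$.

Both lemmas are proved in Appendix B.

### 4.2 Convergence of the Gauss–Newton Iteration

**Theorem 9 (Global convergence, independent of conditioning).** There is $C=C(s,k,q)$ such that the following holds. Let $T\ge1$, $\delta\in(0,1/2)$ and $L=(T+1)\log(n)/\delta$, and suppose that
$$n\ge n_0:=L^Cd^{\ell-1}.$$
For every model satisfying Assumption 1 and every $W_0$, with probability at least $1-\delta$,
$$V_t\le n^Ce^{-t/C}\operatorname{Var}f^\star+\sigma_0^2\Big(\frac{n_0}{n}\Big)^{1/q}\qquad\text{for all }0\le t\le T.\tag{11}$$
If every nonzero eigenvalue of $A_\star$ is at least $\sigma_0^2(n_0/n)^{1/q}$, the last term can be replaced by $L^C\sigma_0^2d/n$.

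*Proof.* Apply Theorem 6 conditionally on the past at times $0,\dots,T$, each time with failure probability $\delta/(T+1)$. We work on the event that every application succeeds. If the method stops, its error is zero from then on, so we only consider earlier times.

There is $\gamma=L^{-C_1}$ such that, for every test at $W_t$ with $\|\pi\|\le1$,
$$\frac\gamma dI\in\mathcal I(W_{t+1}),\qquad\frac{\gamma n}{d}\mu_\pi\mu_\pi^\top\in\mathcal I(W_{t+1}).\tag{12}$$
Put $\theta_0=\gamma/(4d)$. For $C$ large, $\theta_0\ge1/n$.

*A deterministic comparison sequence.* Let $S_0=0$ and $D_i=D(S_i)$. Given $S_i$ with $D_i>0$, take $(b_i,a_i,l_i)$ from Lemma 8 and set $S_{i+1}=S_i+b_ib_i^\top$. By Lemma 8(a) and (1),
$$D_i\le(1-c)^i\,k\operatorname{Var}f^\star.\tag{13}$$
With the constant $c$ of Lemma 8(b), define the gain of stage $i$ by
$$\Gamma_i=\frac{c\gamma n}{d}\,\theta_0^{\max(l_i-2,0)}\,(1+\sigma_0^2/D_i)^{-a_i}.$$
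End the sequence at the first index with $D_i=0$ or $\Gamma_i<4T$. Since $T\le L$ and $n\ge n_0$, a terminal index satisfies
$$D_i\le\sigma_0^2\Big(\frac{L^{C_2}d^{\max(l_i-1,1)}}{n}\Big)^{1/a_i}\le\sigma_0^2\Big(\frac{L^{C_2}d^{\ell-1}}n\Big)^{1/q},\tag{14}$$
unless $D_i=0$. Here $C_2$ is fixed before $C$ is chosen.

*The iterates follow this sequence.* We construct times $1=t_0<t_1<\cdots$ such that
$$2T\,b_jb_j^\top\in\mathcal I(W_t)\qquad\text{for all }j<i\text{ and }t_i\le t\le T.\tag{15}$$
Suppose that (15) holds at a nonterminal index $i$ with $t_i\le T$. Then $i\le T$, so Lemma 1(a) gives $2S_i\in\mathcal I(W_t)$ for $t\ge t_i$.

If $l_i=1$, apply Lemma 8(b) with $\theta=0$. Together with (12), it gives $\Gamma_ib_ib_i^\top\in\mathcal I(W_{t+1})$ for $t\ge t_i$. We take $t_{i+1}=t_i+1$.

Now let $l_i\ge2$. Averaging $(\gamma/d)I$ and $2S_i$ shows that $2\theta_0(I+S_i)\in\mathcal I(W_t)$. By Lemma 8(a), $2\theta_0b_ib_i^\top\in\mathcal I(W_t)$ for all $t\ge t_i$.

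Suppose that $t\ge t_i$ and $2\theta b_ib_i^\top\in\mathcal I(W_t)$ for some $\theta\in[\theta_0,1]$. Convexity gives $S_i+\theta b_ib_i^\top\in\mathcal I(W_t)$. Lemma 8(b) and (12) then give
$$4T\theta\,b_ib_i^\top\in\mathcal I(W_{t+1}).$$
Thus $\theta$ doubles in each step until it reaches $1$, and one more step proves (15) at $i+1$. We can take $t_{i+1}\le t_i+2+\log_2n$.

*Only boundedly many stages are slow.* By Lemma 8(c), $l_i\ge2$ requires $D_i\in(\lambda/(4k),8s\lambda)$ for an eigenvalue $\lambda$ of $A_\star$. There are at most $s$ such intervals, each with endpoint ratio $32ks$, and $D_{i+1}\le(1-c)D_i$. The number of slow stages is therefore bounded by a constant, wherever the eigenvalues lie. Hence $t_i\le i+C_3\log n$.

*Conclusion.* For $1\le t\le T$, let $i$ be the last index with $t_i\le t$. Lemma 1(c) gives $\mathcal E(W_t)\le D_i$. Either $i$ is terminal and (14) applies, or $i\ge t-1-C_3\log n$ and (13) applies. At $t=0$, we have $\mathcal E(W_0)\le\operatorname{Var}f^\star$. The last claim of Theorem 6 now gives (11) for $C$ large.

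Finally, for $C$ large, a terminal index satisfies $4kD_i\le\sigma_0^2(n_0/n)^{1/q}$. Under the eigenvalue hypothesis, either $D_i=0$ or Lemma 8(c) gives $a_i=l_i=1$. The first inequality in (14) then reads $D_i\le L^{C_2}\sigma_0^2d/n$. ∎

**Corollary 10 (Nearly linear sample size).** Let $\sigma_0=0$, $q=60k^2s$ and $\varepsilon,\delta\in(0,1/2)$. There are
$$T=O\Big(\log\frac{d}{\varepsilon\delta}\Big),\qquad n=d\,(T/\delta)^{O(1)},$$
with constants depending only on $s$ and $k$, such that $V_T\le\varepsilon\operatorname{Var}f^\star$ with probability at least $1-\delta$, for every target and every initialization. The same holds for $q=1$ with $n=d^{k-1}(T/\delta)^{O(1)}$.

*Proof.* These orders of magnitude allow both $n\ge n_0$ and $n^Ce^{-T/C}\le\varepsilon$ in Theorem 9. ∎

Linear targets already require $\Omega(d)$ samples, so the first bound is optimal in $d$ up to logarithms. The exponent in the second bound is sharp for the square-loss iteration.

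**Proposition 11.** Let $s=q=1$, $k\ge3$, $\phi^\star=h_k$ and $\sigma_0=0$, and let $W_0$ be uniform on the sphere. With $L$ as in Theorem 9, suppose that $L^Cd\le n\le L^{-C}d^{k-1}$ for a sufficiently large $C$. Then, with probability at least $1-\delta$, $V_t\ge1/2$ for all $t\le T$.

The proof is in Appendix B.

**Remark 12 (Benefits of preconditioning).** Consider $\phi^\star(\xi)=\xi_1+\lambda h_k(\xi_2)$, for which $A_\star=\operatorname{diag}(1,k\lambda^2)$. To reach an error below $\lambda^2$, a method must learn about the second direction. Both the reciprocal condition number at the optimum and the non-degeneracy parameter of Chen and Meka (2020) are of order $\lambda^2$. Corollary 10 reaches error $\lambda^2/100$ in $O(\log(d/\lambda))$ iterations, from $d\,\mathrm{polylog}(d/\lambda)$ samples.

## 5 Conclusions

For polynomial bottleneck networks on Gaussian data, the insensitivity of Gauss–Newton to conditioning is a global property. It covers the initialization and the sample size as well as the rate, and it persists while the features are being learned. Natural next questions are whether the perturbation and the fresh batches can be dropped, and whether a uniform guarantee holds for non-polynomial heads.

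## Appendix A. Omitted Proofs in Section 3

We begin with a standard estimate.

**Lemma 13.** Let $\Phi_1,\dots,\Phi_p$, with $p\le Cd$, be orthonormal vector-valued polynomials of degree at most $C$ in Gaussian variables. Let $Y^0$ be another such polynomial, at distance $\tau$ from their span. If $n\ge L^Cd$, then with high probability the empirical Gram matrix lies between $I/2$ and $2I$, and the least-squares coefficients of $Y^0$ are within $\tilde O(\tau\sqrt{p/n})$ of their population values.

*Proof.* The Gram matrix of one sample has trace $\sum_j|\Phi_j|^2$, whose $L^2$ norm is at most $Cp$. By hypercontractivity, the trace exceeds $R=Cp(\log n)^C$ with probability at most $n^{-4}$. Truncating at this level changes the mean matrix by at most $Cp/n^2$.

The matrix Chernoff bound (Tropp, 2012) applies to independent, identically distributed positive semidefinite matrices of norm at most $R$ whose mean lies between $3I/4$ and $I$. Their average lies between $I/2$ and $2I$, except with probability $2pe^{-cn/R}$. This proves the first claim.

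The empirical correlations of the features with the population residual are centered, and their variances sum to at most $Cp\tau^2/n$. Markov's inequality gives the second claim. ∎

Adding independent $\mathcal N(0,I_q)$ noise to the responses adds a centered Gaussian vector to the coefficients. Its covariance is $1/n$ times the inverse of the empirical Gram matrix.

*Proof of Lemma 2.* Since $\bar\phi\in\mathcal P_k$, Lemma 13 gives $\|\phi-\bar\phi\|\lesssim\sigma/\sqrt n$. Writing $\hat{\mathbb E}$ for the batch average,
$$\hat\sigma^2=\hat{\mathbb E}(y-\bar\phi)^2-\hat{\mathbb E}(\phi-\bar\phi)^2=\sigma^2\big(1+\tilde O(n^{-1/2})\big),$$
by Chebyshev's inequality and the Gram bound. This proves (3). The function $\bar\chi=\mathbb E[Y\mid u]$ lies in $\mathcal P_K^q$, and $\|r^a\|\le C$. A second application of Lemma 13 shows that $g$ is regular.

In the coordinates $(u,\zeta,z)$,
$$\hat\sigma\nabla_\zeta r=N\nabla\phi^\star(\xi),\qquad\hat\sigma\nabla_ur=M\nabla\phi^\star(\xi)-\nabla\phi(u).$$
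Integration by parts in $\zeta$ gives the identity in (4), and $\|Y\|\le C$ gives the bound. Differentiating $\bar\chi_a=\mathbb E[r^a\mid u]$ gives
$$\sqrt n\big(\nabla\bar\chi_a+a\bar\chi_{a-1}\nabla\phi/\hat\sigma\big)=MF_{\cdot,a}.$$
With $g_0=0$, it follows that
$$\sqrt nJ_{\cdot,a}=MF_{\cdot,a}+\nabla g_a+ag_{a-1}\nabla\phi/\hat\sigma.$$
Also, $\nabla\bar\phi/\hat\sigma=n^{-1/2}MF_{\cdot,1}$ and $\|\nabla\phi-\nabla\bar\phi\|/\hat\sigma\lesssim n^{-1/2}$. The first part of (5) therefore holds with
$$F^\sharp_{j,a}=F_{j,a}+n^{-1/2}ag_{a-1}F_{j,1}.$$
The multiplier of $F_{j,1}$ does not depend on $j$, so it commutes with $R$. Hypercontractivity gives the second part. ∎

*Proof of Lemma 3.* Let $v=(\zeta,\eta)$ and $\theta=n^{-1/2}[Z,Z']^\top\Delta G^{1/2}$. The regression function in (GN) is $\psi(u)+v^\top\theta\Psi(u)$. An orthonormal basis of $\mathcal P_K^q$, together with the functions $v_a\Psi_b(u)$, is an orthonormal system of size $p\le Cd$.

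Put $m=\mathbb E[\zeta Y\mid u]=n^{-1/2}NF$. The population coefficients are $\theta_\zeta=\langle m,\Psi\rangle$ and $\theta_\eta=0$. Let $\theta^0$ be the solution for the unperturbed responses $Y^0=(r,\dots,r^q)$. Lemma 13 gives $\|\theta^0_\zeta\|\lesssim1$, $\|\theta_\eta^0\|\lesssim\sqrt{d/n}$, and the claimed covariance bounds. It remains to find $\tilde\Psi$ with
$$\theta_\zeta^0=\langle m,\tilde\Psi\rangle+\tilde O(n^{-1/2}).\tag{16}$$

Condition on all $(u_i,\eta_i)$. With high probability, $\max_i|u_i|\lesssim1$. Let $\Omega$ be the orthogonal projection of $(\mathbb R^q)^n$ onto the complement of the sampled $\psi$-features and $\eta$-features. It is now deterministic, and we denote its $q\times q$ blocks by $\Omega_{ij}$. Put
$$\alpha_i^{ab}=\zeta_{i,a}\Psi_b(u_i),\qquad\rho_i=Y_i^0-\bar\chi(u_i).$$
Since $\bar\chi\in\mathcal P_K^q$, eliminating the other coefficients from the normal equations gives
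$$(\alpha^{ab})^\top\Omega\rho=\sum_{a',b'}(\theta^0_\zeta)_{a'b'}\,(\alpha^{ab})^\top\Omega\alpha^{a'b'}.\tag{17}$$

Conditionally, the vectors $(\alpha_i,\rho_i)$ are independent and centered, with fourth moments $\lesssim1$. Expand any bilinear form in (17), and group its terms by the index set $\{i,j\}$. Different groups are uncorrelated, and only the diagonal groups have nonzero mean. The variance is therefore $\lesssim\|\Omega\|_F^2\le qn$.

Define
$$[f,h]=\frac1n\sum_if(u_i)^\top\Omega_{ii}h(u_i).$$
The two types of bilinear form in (17) have means $n[m_a,\Psi_b]$ and $n\delta_{aa'}[\Psi_{b'},\Psi_b]$. Chebyshev's inequality and $\|\theta_\zeta^0\|\lesssim1$ give
$$\theta^0_\zeta[\Psi,\Psi]=[m,\Psi]+\tilde O(n^{-1/2}).$$

The matrices $I-\Omega_{ii}$ are positive semidefinite, and their traces sum to at most $p$. On $\mathcal P_{2K}^q$, we have $\max_i|f(u_i)|\lesssim\|f\|$. By Chebyshev's inequality, the empirical inner product on this space is within $\tilde O(n^{-1/2})$ of the population one. Hence
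$$|[f,h]-\langle f,h\rangle|\lesssim(n^{-1/2}+d/n)\|f\|\|h\|\lesssim\sqrt{d/n}\,\|f\|\|h\|.$$
Define $\tilde\Psi$ by $\langle f,\tilde\Psi\rangle=[f,\Psi][\Psi,\Psi]^{-1}$ for all $f\in\mathcal P_{2K}^q$. It has the stated properties and satisfies (16). ∎

*Proof of Lemma 4.* Suppose that the maximum over $\|g\|\le1$ tends to zero along a sequence of pairs $(F,M)$. View $F$ as the linear map $f\mapsto\langle F,f\rangle$ from $\mathcal P_{K-1}^q$ to $\mathbb R^s$. The maps $H_1=R_1F$ and $H_2=R_2MF$ satisfy $H_iH_i^*+R_i^2=I$ and
$$H_2^*H_2=I-(I+F^*M^2F)^{-1}\preceq I-(I+F^*F)^{-1}=H_1^*H_1\preceq I.$$
Pass to a subsequence along which $H_i$ and $R_i$ converge, and keep the same names for the limits. Then $H_iH_i^*+R_i^2=I$ and $H_2^*H_2\preceq H_1^*H_1\preceq I$ still hold. The polynomial
$$g\mapsto\det\langle H_1+R_1\nabla g,\ H_2+R_2\nabla g\rangle\tag{18}$$
vanishes on the unit ball, and hence identically.

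Let $E_i=\operatorname{range}R_i$, $m_i=\dim E_i$ and $U_i=H_i^*(\ker R_i)$. The space $U_i$ has dimension $s-m_i$ and is the eigenspace of $H_i^*H_i$ for the eigenvalue $1$. Therefore $U_2\subseteq U_1$ and $m_1\le m_2$.

Write the rows and columns of (18) in eigenbases of $R_1$ and $R_2$. Replace $g$ by $tg$, divide the rows and columns with nonzero eigenvalue by $t$, and let $t\to\infty$. It follows that, for every $g$, the matrix of inner products between the two families
$$\mathcal F_i(g)=\big(\text{a basis of }U_i,\ \ \partial_eg\text{ for }e\text{ in a basis of }E_i\big),\qquad i=1,2,$$
is singular. We construct a $g$ for which it is not.

Choose nonempty open sets $O_1,\dots,O_{m_2}\subset\mathbb R^s$ with the following property: whenever $p_j\in O_j$, the projections of $p_1,\dots,p_{m_i}$ onto $E_i$ form a basis of $E_i$, for $i=1,2$. This is possible because both conditions are open and dense. For each $j$, the functions
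$$\kappa_j(u)=v_j(1+p_j^\top u)^{K-1},\qquad v_j\in\mathbb R^q,\ p_j\in O_j,$$
span $\mathcal P_{K-1}^q$, whose dimension exceeds $s$.

We can therefore choose $\kappa_1,\dots,\kappa_{m_1}$ successively so that $\mathcal S_1=U_1+\operatorname{span}(\kappa_1,\dots,\kappa_{m_1})$ has dimension $s$. Its subspace $U_2+\operatorname{span}(\kappa_1,\dots,\kappa_{m_1})$ has codimension $m_2-m_1$. Choose the remaining $\kappa_j$ successively so that their orthogonal projections onto $\mathcal S_1$ complete this subspace to $\mathcal S_1$. Then $\mathcal S_2=U_2+\operatorname{span}(\kappa_1,\dots,\kappa_{m_2})$ projects onto $\mathcal S_1$, so the pairing between $\mathcal S_1$ and $\mathcal S_2$ is nonsingular.

Let
$$g_\tau=\sum_{j\le m_1}v_j(1+p_j^\top u)^K+\tau\sum_{m_1<j\le m_2}v_j(1+p_j^\top u)^K.$$
The derivative of $v_j(1+p_j^\top u)^K$ along $e$ is $K(e^\top p_j)\kappa_j$. Thus $\mathcal F_2(g_\tau)$ is a basis of $\mathcal S_2$ for every $\tau\ne0$, while $\mathcal F_1(g_\tau)$ tends to a basis of $\mathcal S_1$ as $\tau\to0$. For small $\tau\neq0$ their pairing is nonsingular, a contradiction. ∎

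## Appendix B. Omitted Proofs in Section 4

*Proof of Lemma 7.* The function $\max_{a,l}\Lambda_{a,l}$ is continuous on the compact set $\mathcal K$. It suffices to show that it is positive at each $\rho$.

Suppose first that $\ell=k$. The polynomial $\rho$ has a nonzero Hermite component of some order $1\le l\le k$ in $\zeta$. The functions $h_l(e^\top\zeta)$ span the Hermite polynomials of order $l$, so $\Lambda_{1,l}(\rho)>0$.

Now let $q\ge a_0:=60k^2s$. We claim that every nonconstant $p\in\mathcal P_k$ satisfies
$$\mathbb E\big[(p(\zeta)-p(0))^{a_0}(|\zeta|^2-s)\big]>0.\tag{19}$$
Let $R=\sqrt{2s}$ and $R'=8kR$. Normalize $p$ so that $p(0)=0$ and $\max_{|\zeta|\le R'}|p|=1$.

On each line through the origin, Bernstein's inequality bounds the derivative at distance $t$ by $k(R'^2-t^2)^{-1/2}$. Hence $|p|\le k\arcsin(1/(8k))\le1/7$ on the ball of radius $R$.

Kellogg's inequality (Kellogg, 1928) gives $|\nabla p|\le k^2/R'$ on the ball of radius $R'$. That ball therefore contains a ball of radius $R'/(4k^2)$ on which $|p|\ge1/2$. The smaller ball contains a cube of side $4\sqrt2/k$, so its Gaussian measure is at least $k^{-s}e^{-R'^2/2}\ge e^{-65k^2s}$.

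Since $a_0$ is even and $|\zeta|^2-s\ge s-2s\mathbf 1_{|\zeta|\le R}$, the expectation in (19) is at least
$$s\big(2^{-a_0}e^{-65k^2s}-2\cdot7^{-a_0}\big)>0.$$

Choose $u$ such that $\rho(u,\cdot)$ is nonconstant, and expand (19) by the binomial theorem. For some $1\le a\le a_0$ and some coordinate $j$, the polynomial $\mathbb E[\rho^ah_2(\zeta_j)\mid u]\in\mathcal P_K$ is nonzero. Hence $\Lambda_{a,2}(\rho)>0$. ∎

*Proof of Lemma 8.* Let $N_S=(I+S)^{-1/2}$ and $M_S=(I-N_S^2)^{1/2}$. Write $\xi=M_S\tilde u+N_S\tilde\zeta$, with independent standard Gaussian vectors $\tilde u$ and $\tilde\zeta$. Put
$$\tilde\phi=\mathbb E[\phi^\star(\xi)\mid\tilde u],\qquad\beta=\|\phi^\star(\xi)-\tilde\phi\|,\qquad\rho=(\phi^\star(\xi)-\tilde\phi)/\beta.$$
Since $D=\|N_S\nabla\phi^\star\|^2$, applying (1) in $\tilde\zeta$ gives $D/k\le\beta^2\le D$. In particular, $\rho$ is well defined and belongs to $\mathcal K$.

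*Choice of $(a,l)$.* Suppose that $A_\star$ has no eigenvalue in $(D/(8s),4kD)$. The matrix $\Sigma=\mathbb E\operatorname{Cov}(\nabla\phi^\star\mid\tilde u)$ satisfies $0\preceq\Sigma\preceq A_\star$. The two inequalities in (1) give
$$\operatorname{tr}\Sigma\le\mathbb E\|N_S\nabla^2\phi^\star\|_F^2\le kD.$$
Let $\Pi$ be the spectral projection of $A_\star$ onto $[4kD,\infty)$. Then
$$\Sigma\preceq2\Pi\Sigma\Pi+2(I-\Pi)\Sigma(I-\Pi)\preceq\tfrac12A_\star+\tfrac D{4s}I.$$
The Hermite component of $\beta\rho$ of order one in $\tilde\zeta$ has squared norm
$$\big\|\mathbb E[N_S\nabla\phi^\star\mid\tilde u]\big\|^2=D-\operatorname{tr}(N_S^2\Sigma)\ge D/4\ge\beta^2/4.$$
Hence $\Lambda_{1,1}(\rho)\ge1/(2\sqrt s)$, and we choose $a=l=1$, as (c) requires. In all other cases we take $(a,l)$ from Lemma 7.

*Choice of $b$.* Let $(w,e)$ attain $\Lambda=\Lambda_{a,l}(\rho)\ge c$, and put $P=w(\tilde u)\rho^a$. Integration by parts gives
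$$\mathbb E[Ph_l(e^\top\tilde\zeta)]=(l!)^{-1/2}\,\mathbb E[\nabla_{\tilde\zeta}^lP](e,\dots,e).$$
The vector $e$ maximizes this symmetric form on the unit sphere. The Lagrange condition therefore reads
$$\mathbb E\big[\nabla_{\tilde\zeta}P\;h_{l-1}(e^\top\tilde\zeta)\big]=\sqrt l\,\Lambda\,e.\tag{20}$$
Set $b=N_S^{-1}e$.

*Proof of (a).* Clearly $bb^\top\preceq N_S^{-2}=I+S$. Also, $(I+S+bb^\top)^{-1}=N_S(I-\frac12ee^\top)N_S$. Hence
$$D(S+bb^\top)=D-\tfrac12\beta^2\|e^\top\nabla_{\tilde\zeta}\rho\|^2.$$
Take the inner product of (20) with $e$, and use $\nabla_{\tilde\zeta}P=aw\rho^{a-1}\nabla_{\tilde\zeta}\rho$. Hypercontractivity gives $\Lambda\le C\|e^\top\nabla_{\tilde\zeta}\rho\|$. Since $\beta^2\ge D/k$, this proves (a).

*Proof of (b).* Apply Lemma 1(b) with $B=[S^{1/2},\sqrt\theta\,b]$. From $u$ and auxiliary noise we obtain $S^{1/2}\xi+g_1$ and $\sqrt\theta\,b^\top\xi+g_2$, where $(g_1,g_2)$ is standard Gaussian and independent of $(\xi,z)$.

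Set $\tilde u=N_S(S^{1/2}\xi+g_1)$. Then $(\xi,\tilde u)$ has the joint law used above. The variable
$$\omega=\frac{\sqrt\theta\,b^\top\xi+g_2-\sqrt\theta\,b^\top M_S\tilde u}{\sqrt{1+\theta}}=\frac{\sqrt\theta\,e^\top\tilde\zeta+g_2}{\sqrt{1+\theta}}$$
is also linear in $u$ and the auxiliary noise. By Mehler's formula,
$$\mathbb E[h_{l-1}(\omega)\mid\tilde u,\tilde\zeta]=\Big(\frac{\theta}{1+\theta}\Big)^{(l-1)/2}h_{l-1}(e^\top\tilde\zeta).$$

Let $\tau=\sigma_0/\beta$ and $H(t)=\mathbb E(t+\mathrm i\tau z')^a$, where $z'\sim\mathcal N(0,1)$. This real polynomial satisfies $\mathbb EH(t+\tau z)=t^a$. Let $\pi(y,u)$ be the average, over the auxiliary noise, of
$$w(\tilde u)\;H\Big(\frac{y-\tilde\phi(\tilde u)}\beta\Big)\;h_{l-1}(\omega).$$
It has degree at most $q$ in $y$ and at most $3K$ in $u$, so it is a test. The argument of $H$ equals $\rho+\tau z$. Jensen's inequality and hypercontractivity give
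$$\|\pi\|^2\le C(1+\tau^2)^a\le C'(1+\sigma_0^2/D)^a.$$
Since $N_S\nabla\phi^\star=\beta\nabla_{\tilde\zeta}\rho$, averaging over $z$ and using (20) gives
$$\mu_\pi=N_S^{-1}\mathbb E\big[\nabla_{\tilde\zeta}P\;h_{l-1}(\omega)\big]=\Big(\frac\theta{1+\theta}\Big)^{(l-1)/2}\sqrt l\,\Lambda\,b.$$
Dividing $\pi$ by the bound on its norm proves (b). ∎

*Proof of Proposition 11.* Let $m=|W_\star^\top W|$. Then $\sigma^2=\mathcal E(W)=1-m^{2k}$ and $\|F\|=\sqrt{kn}\,m^{k-1}/\hat\sigma$. Suppose that $m^{2k}\le1/2$.

By (10), with high probability $|X|\lesssim1+\sqrt n\,m^{k-1}$. The Gaussian vector $\Theta$ has dimension $d-2$ and covariance at least $I/2$. The Carbery–Wright inequality, applied to $|\Theta|^2$, gives $|\widehat W|\ge|\Theta|\gtrsim\sqrt d$. Hence, except with probability $\delta/(T+1)$, the next overlap satisfies
$$m_+=\frac{|X|}{|\widehat W|}\le\frac{L^{C_1}\big(1+\sqrt n\,m^{k-1}\big)}{\sqrt d}.$$

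Put $\bar m=2L^{C_1}/\sqrt d$, with $C_1\ge1$. By Markov's inequality, the initial overlap is at most $\bar m$, except with probability $\delta/(T+1)$. The upper bound on $n$ gives $n\bar m^{2k-2}\le1$. Thus $m\le\bar m$ implies both $m^{2k}\le1/2$ and $m_+\le\bar m$. By induction, $V_t\ge\mathcal E(W_t)\ge1/2$ for all $t\le T$. ∎
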